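# On the number of power levels needed for remote estimation over a packet-drop channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes a scalar Gauss–Markov source with gain $a$ and selects a transmit power for a packet-drop channel with $n$ Markovian states. Acknowledgments and channel states are fed back with unit delay, and the objective is the long-run average of transmission cost plus squared error. Optimal strategies are known to be threshold based for any given finite set of power levels. We study the worst-case multiplicative loss from keeping only the best $m$ nonzero levels. The loss is bounded over all $n$-state channels if and only if $|a|\le1$ and $m\ge n$. For $|a|<1$ and $m\ge n$ it is $1+\Theta(n^2/m^2)$. For $|a|>1$, i.i.d. drops, and transmission costs spanning a ratio of at most $\Gamma$, it is $\Gamma^{\alpha_m+o(1)}$ as $\Gamma\to\infty$. We determine every exponent $\alpha_m$. The first four are $1$, $1/2$, $1/(1+e)$ and $1/(1+e^2-e)$.

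## I. Introduction

### A. Motivation and literature overview

A sensor that reports to a remote estimator must trade the cost of transmitting against the error caused by silence and lost packets. For scalar autoregressive sources with symmetric unimodal noise and a noiseless channel, it is optimal to transmit when the error crosses a threshold and to use a Kalman-like estimator [2], [3]. The same holds for on–off transmission over a Gilbert–Elliott channel with feedback [4]. Threshold results have since been obtained for partially observed channels [5] and hybrid channels [6].

Power control adds a second decision [7], [8]. Chakravorty and Mahajan [1] treat an arbitrary set of power levels and a channel with Markovian state. With $m$ nonzero levels and $n$ states, their optimal strategy is a table of $mn$ thresholds, which they tune by simulation.

In these works the set of levels is given. This leaves open how far the table can be shortened. If a few well-chosen levels always came close to optimal, then little would be gained by going from the on–off model of [4] to the model of [1]. We are not aware of earlier upper or lower bounds on this loss.

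Related questions appear elsewhere. In quantized power control and in ARQ, a power level may be as large as the reciprocal of the probability that it is needed [9], [10]. Our schedule for unstable sources uses this idea. A loss of order $1/m^2$ from offering $m$ service classes is familiar from priority pricing [11]. The first nontrivial case of our staircase lemma is the $1/e$ bound of minimax-regret pricing [12].

### B. Contributions

All results concern scalar sources with Gaussian noise, squared error and average cost.

1. For $|a|>1$ and i.i.d. drops, we find the exact exponent of the worst-case loss in the dynamic range $\Gamma$, for every $m$. It is positive, so no fixed number of levels guarantees a constant factor. For $m\ge3$ it is strictly below the exponent $1/m$ guaranteed by equal spacing in decibels.
2. For channels with $n$ states, the worst-case loss is finite exactly when $|a|\le1$ and $m\ge n$. It is then bounded by an absolute constant.
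3. For $|a|<1$ and $m\ge n$, the worst-case loss is $1+\Theta(n^2/m^2)$, with an upper constant that depends on $a$. For $m<n$ and any $a$, it is $\Gamma^{1/m}$ up to a factor $4(m+1)$.

### C. Notation

$W$ denotes a standard normal variable, and $y^+=\max\{y,0\}$ for a number $y$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $a$ unless stated otherwise.

For $t\ge0$, let $N(t)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $t$. Set $N(t)=0$ for $t<0$. Conditioning on the first variable gives
$$N(t)=1+\int_0^1N(t-w)\,dw,\qquad t\ge0. \tag{1}$$
Thus $N(0)=1$, $N$ is locally Lipschitz on $[0,\infty)$, and $N'(t)=N(t)-N(t-1)$ almost everywhere there. It is classical that
$$N(t)=\sum_{j=0}^{\lfloor t\rfloor}\frac{(j-t)^je^{t-j}}{j!}=2t+\frac23+o(1).$$

### D. The communication system

We use the model of [1] with Gaussian noise.

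*1) Source model.* The source is $X_{t+1}=aX_t+W_t$, with $W_t$ i.i.d. standard normal.

*2) Channel model.* The state $S_t$ is a finite irreducible Markov chain, independent of the source. It has transition matrix $Q$ and starts in its stationary law $\pi$. The power $U_t$ lies in a finite set $\mathbb U\cup\{0\}$, where $\mathbb U\subset(0,\infty)$ has largest element $u_{\max}$.

The packet is dropped with probability $p(S_t,U_t)$, where $p(s,0)=1$ and $p(s,\cdot)$ is nonincreasing. Let $q=1-p$, and let $R_t$ be the indicator of reception. The transmission cost $\lambda$ is nondecreasing, zero at $0$ and positive on $\mathbb U$.

We call $(Q,\mathbb U,p,\lambda)$ a *link*. Its *dynamic range* is $\lambda(u_{\max})/\min_{u\in\mathbb U}\lambda(u)$.

*3) Decision makers.* The transmitter chooses $U_t$, possibly at random, from the source up to time $t$ and the powers, channel states and receptions up to time $t-1$. The receiver sets $\hat X_t=X_t$ if $R_t=1$, and $\hat X_t=a\hat X_{t-1}$ otherwise.

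By [1, Theorems 2 and 4], this estimator is optimal for any set of levels whose largest level, used in every slot, gives finite distortion. We therefore fix it. Our proofs make no other use of those theorems. The errors before and after transmission satisfy
$$E_t=aE^+_{t-1}+W_{t-1},\qquad E_t^+=(1-R_t)E_t,\qquad E^+_{-1}=0.$$

### E. The performance measures and problem formulation

A *menu* is a subset $M\subseteq\mathbb U$. Define
$$J(M)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\lambda(U_t)+(E_t^+)^2\big],$$
where the infimum is over strategies with $U_t\in M\cup\{0\}$. Let $J^*=J(\mathbb U)$, which is positive.

**Problem 1.** For $m\ge1$, determine
$$\rho_m(a,n,\Gamma)=\sup\ \min_{|M|\le m}\frac{J(M)}{J^*},$$
where the supremum is over links with $J^*<\infty$, at most $n$ states and dynamic range at most $\Gamma\in[1,\infty]$.

Both the menu and the strategy may be tailored to the link. Equal spacing in decibels gives the following benchmark.

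**Proposition 1.** *For all $a,n,m$ and finite $\Gamma$, $\rho_m(a,n,\Gamma)\le\Gamma^{1/m}$.*

See Appendix A for the proof.

## II. Main results for unstable sources

### A. The exact exponent for i.i.d. drops

**Theorem 1.** *Let $|a|>1$ and $m\ge1$. Then*
$$\lim_{\Gamma\to\infty}\frac{\ln\rho_m(a,1,\Gamma)}{\ln\Gamma}=\alpha_m:=\frac1{1+N(m-2)}.$$

The proof is in Appendix D. The exponent does not depend on $a$, and $1/\alpha_m=2m-7/3+o(1)$.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\alpha_m$ | 1 | 0.5 | 0.269 | 0.176 | 0.130 |
| $1/m$ | 1 | 0.5 | 0.333 | 0.25 | 0.2 |

The rest of this section states the four lemmas behind the theorem. Throughout it, $|a|>1$, the channel has one state, and $\kappa=\ln a^2$.

### B. Performance over a renewal cycle

A *cycle strategy* starts after a reception and runs in slots $1,2,\dots$ until the next reception, at time $\tau$. During the cycle, the error before transmission is an uncontrolled process $Z_t$, which is Gaussian with variance $(a^{2t}-1)/(a^2-1)$. The energy, distortion and length of the cycle are
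$$P=\mathbb E\sum_{t\le\tau}\lambda(U_t),\qquad D=\mathbb E\sum_{t<\tau}Z_t^2,\qquad L=\mathbb E\tau.$$
We consider only cycle strategies for which all three are finite. For a menu $M$, let $u_M=\max(M\cup\{0\})$ and $\zeta=1-a^2p(u_M)$.

**Lemma 1.** *If $\zeta\le0$, then $J(M)=\infty$. Otherwise $J(M)=\inf(P+D)/L$ over cycle strategies on $M$.*

Give each level a *reliability* $r(u)=-\ln p(u)$ and a *price per reception* $\eta(u)=\lambda(u)/q(u)$. Define
$$r_M(z)=\max\{r(u):u\in M,\ \eta(u)\le e^z\},$$
$$g_M(z)=\Big(\frac{\kappa}{r_M(z)}-1\Big)^+,\qquad I_M(z)=\int_z^\infty g_M(y)\,dy.$$
If no level qualifies, then $r_M(z)=0$ and $g_M(z)=\infty$. The function $g_M$ is nonincreasing. When $\zeta>0$, it vanishes for $z\ge\ln\eta(u_M)$.

The next two lemmas show that $I_M(z)$ governs the logarithm of the least distortion attainable with energy about $e^z$.

**Lemma 2.** *Let $\zeta>0$. For any cycle strategy on $M$, with $H=\ln(1+\zeta D)$,*
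$$1/\zeta\le1+a^2D,\qquad L\le C(1+H),\qquad I_M\big(\ln(4a^2P)\big)\le H+C.$$

**Lemma 3.** *Let $\zeta>0$, $r_M(z)>0$, $\ell\ge1$ and $\ln\eta(u_M)\le z+\ell$. Put $B=I_M(z)+\kappa g_M(z)$. For every integer $t_0\ge0$, some cycle strategy on $M$ has*
$$L\ge t_0+1,\qquad P\le(\ell+2)e^z,\qquad D\le C\zeta^{-1}(\ell+B)e^{\kappa t_0+B}.$$

Lemmas 1–3 are proved in Appendix B.

### C. An extremal problem for staircases

Restricting the menu replaces $g_{\mathbb U}$ by a coarser staircase. For a nonincreasing $g:[0,1]\to[0,1]$ and points $0\le x_1\le\dots\le x_k\le x_{k+1}=1$, define
$$\Sigma(g,x)=x_1+\sum_{j=1}^kg(x_j)(x_{j+1}-x_j).$$

**Lemma 4.** *Let $k\ge0$ be an integer.*

1. *For every such $g$, some $x$ satisfies $\Sigma(g,x)\le\int_0^1g+1/N(k)$.*
2. *There is such a function $\hat g_k$ for which every $x$ satisfies $\Sigma(\hat g_k,x)\ge\int_0^1\hat g_k+1/N(k)$.*

See Appendix C for the proof.

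*Remark 1.* The exponent can be read off as follows. Rescale the logarithmic price range to $[0,1]$. Spending $\Gamma^\alpha$ times more energy removes the interval $[0,\alpha]$ from the integral $I$. One level is placed at $\alpha$, and one at $1$ for stability. The other $m-2$ levels leave a staircase error of $(1-\alpha)/N(m-2)$. The saving covers this error when $\alpha=(1-\alpha)/N(m-2)$, that is, when $\alpha=\alpha_m$.

## III. Main results for channels with Markovian state

### A. Conditions for a bounded loss

**Theorem 2.** *$\rho_m(a,n,\infty)<\infty$ if and only if $|a|\le1$ and $m\ge n$. In that case $\rho_m(a,n,\infty)\le1000$.*

See Appendix F for the proof. We have not optimized the constant.

### B. Order of the loss

**Theorem 3.**

1. *For every $a$, $m<n$ and finite $\Gamma$,*
$$\frac{\Gamma^{1/m}}{4(m+1)}\le\rho_m(a,n,\Gamma)\le\Gamma^{1/m}.$$
2. *For every $a$ and $m\ge n$, $\rho_m(a,n,\infty)\ge1+c\,n^2/m^2$, where $c>0$ is an absolute constant.*
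3. *For $|a|<1$ and $m\ge n$, $\rho_m(a,n,\infty)\le1+C\,n^2/m^2$, where $C$ depends only on $a$.*

See Appendix G for the proof.

### C. Concavity of the dynamic program

The upper bounds in Theorem 2 and Part 3 of Theorem 3 use the dynamic program written in terms of the squared error.

**Lemma 5.** *Suppose $|a|\le1$ and $\beta\in(0,1)$, or $|a|<1$ and $\beta=1$. There are functions $F(x,s)$ and $G(x,s)$, concave and nondecreasing in $x\ge0$ and zero at $x=0$, such that*
$$F(x,s)=\min_{u\in\mathbb U\cup\{0\}}\Big\{\lambda(u)+\sum_{s'}Q_{ss'}p(s',u)G(x,s')\Big\}, \tag{2}$$
$$G(x,s)=x+\beta\,\mathbb E\big[F((a\sqrt x+W)^2,s)-F(W^2,s)\big]. \tag{3}$$
*The smallest minimizer $f(x,s)$ in (2) is nondecreasing in $x$. Moreover:*

1. *If $\beta<1$, the strategy $U_t=f(E_t^2,S_{t-1})$ minimizes the $\beta$-discounted cost.*
2. *If $\beta=1$, then $J^*=\sum_s\pi_s\mathbb EF(W^2,s)$. Let $A(x,s,u)\ge0$ be the expression in braces in (2) minus $F(x,s)$. The average cost of any strategy is $J^*+\limsup_T\frac1T\sum_{t<T}\mathbb EA(E_t^2,S_{t-1},U_t)$.*

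See Appendix E for the proof.

## IV. Discussions

### A. Comparison with the results of [1]

The results of [1] describe the best use of a given set of levels, while ours bound the value of the levels themselves. For $|a|<1$, order $n/\sqrt\varepsilon$ levels are sufficient, and in the worst case necessary, to come within a factor $1+\varepsilon$ for small $\varepsilon$. For $|a|>1$, the threshold table cannot be cut to any fixed size at a bounded loss, even for one channel state.

Our upper bounds do not require the monotonicity of $p$ in $s$ or the stochastic monotonicity of $Q$ used in [1]. Our examples satisfy both. In the multiple-channel interpretation of [1, Section V-C], Theorem 1 gives the worst-case loss from keeping only $m$ of the available i.i.d. channels.

### B. Cases that remain open

For $|a|=1$ and $m\ge n$, we prove that the loss lies between $1+cn^2/m^2$ and an absolute constant, but we do not determine its behavior as $m$ grows. For $|a|>1$ and $2\le n\le m$, we bound the exponent between $\alpha_m$ and $1/m$. These bounds agree only for $m=2$.

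The lower bounds use specially constructed links. A particular modulation or fading law may need fewer levels.

## V. Conclusion

For scalar Gauss–Markov sources, one power level per channel state gives a constant-factor guarantee when $|a|\le1$. When $|a|>1$, no fixed number of levels does. For i.i.d. drops, the worst-case loss then grows as a power of the dynamic range, with an exponent given by the renewal function of the uniform distribution.

## Appendix A. Proof of Proposition 1

Split the range of $\lambda$ on $\mathbb U$ into $m$ intervals of ratio at most $\Gamma^{1/m}$, and keep the largest level in each. Every $u\in\mathbb U$ then has a replacement $\hat u\ge u$ with $\lambda(\hat u)\le\Gamma^{1/m}\lambda(u)$.

Given a strategy on $\mathbb U$, the transmitter runs it on a simulated error $\tilde E_t$, and uses $\hat u$ whenever the simulation uses $u$. We maintain $|E_t^+|\le|\tilde E_t^+|$.

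The variable $|b+W|$ is stochastically increasing in $|b|$. Define $|\tilde E_t|$ from the observed $|E_t|$ by matching quantiles of their conditional laws, and draw the sign of $\tilde E_t$ from its conditional law. Then $|E_t|\le|\tilde E_t|$.

If the true packet is received, declare the simulated packet received with probability $q(S_t,u)/q(S_t,\hat u)$. Otherwise declare it dropped. The simulation has the law of the original system, and the true cost in each slot is at most $\Gamma^{1/m}$ times the simulated cost. ∎

## Appendix B. Proofs of Lemmas 1–3

### A. Proof of Lemma 1

Every strategy satisfies $\mathbb E(E_t^+)^2\ge p(u_M)\big(a^2\mathbb E(E^+_{t-1})^2+1\big)$. This diverges if $\zeta\le0$.

Let $\zeta>0$, and let $j$ be the infimum in the lemma. Repeating a cycle strategy gives $J(M)\le j$ by the renewal reward theorem.

Conversely, take a strategy with finite average cost. Then $\mathbb E(E^+_{T-1})^2$ is bounded along some sequence $T\to\infty$. For such $T$, use $u_M$ from time $T$ until the next reception. The additional expected cost is bounded uniformly in $T$. Conditionally on its past, each cycle has expected cost at least $j$ times its expected length. Summing over cycles shows that the first $T$ slots cost at least $jT-O(1)$. ∎

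### B. Proof of Lemma 2

Let $d_t=\mathbb E[Z_t^2;\tau>t]$. Then $d_1\ge p(u_M)$ and $d_{t+1}\ge(1-\zeta)d_t$. Summing from $t$ onward gives
$$d_t\le\zeta D,\qquad t\ge1. \tag{4}$$
In particular, $1/\zeta=1+a^2p(u_M)/\zeta\le1+a^2D$.

Next, by (4),
$$\mathbb P(\tau>t)\le\mathbb P(Z_t^2\le e^{\kappa t/2})+d_te^{-\kappa t/2}\le Ce^{H-\kappa t/4}.$$
Summing the minimum of this bound and $1$ gives $L\le C(1+H)$.

For the last claim, note that $\mathbb E\eta(U_\tau)\le P$. Put $z=\ln(4a^2P)$. Some level has $\eta\le P$, so $r_M(z)>0$. Define
$$y_0=0,\qquad r_t=r_M(z+y_t),\qquad y_{t+1}=y_t+r_t. \tag{5}$$
Let $T$ be the first index with $r_T\ge\kappa$, which exists because $r(u_M)>\kappa$. If $T=0$, then $I_M(z)=0$ and we are done. Assume $T\ge1$.

Almost surely, no $Z_t$ is zero and $Z_t/a^t$ converges to a nonzero limit. Hence, for small $c$, the event $\mathcal A=\{Z_t^2\ge ce^{\kappa t}\text{ for all }t\ge1\}$ has probability at least $1/2$. Let $v_t=\mathbb P(\mathcal A,\tau>t)$.

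For $t<T$, silence and every level with $\eta(u)\le e^{z+y_t}$ have $p(u)\ge e^{-r_t}$. Every other level has $p(u)\ge e^{-r_t}-q(u)$. Conditioning on the whole noise path does not change the drop probability of the chosen level, so
$$v_{t+1}\ge e^{-r_t}v_t-\mathbb P\big(\tau=t+1,\ \eta(U_\tau)>e^{z+y_t}\big).$$
Since $e^{y_{t+1}}\le a^2e^{y_t}$, Markov's inequality yields
$$e^{y_{t+1}}v_{t+1}\ge e^{y_t}v_t-a^2e^{-z}\,\mathbb E[\eta(U_\tau);\tau=t+1].$$
Summing gives $e^{y_T}v_T\ge1/2-1/4$. By (4), $\zeta D\ge d_T\ge(c/4)e^{\kappa T-y_T}$. Finally, $g_M$ is nonincreasing and vanishes from $z+y_T$ onward, so
$$\kappa T-y_T=\sum_{t<T}g_M(z+y_t)(y_{t+1}-y_t)\ge I_M(z).\qquad∎$$

### C. Proof of Lemma 3

Define $y_t,r_t$ by (5), and now let $T$ be the first index with $y_T\ge\ell$. Stay silent for $t_0$ slots. In attempt $t+1\le T$, use a level attaining $r_M(z+y_t)$. Afterwards use $u_M$ until reception. Clearly $L\ge t_0+1$.

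For $t\le T$, the first $t$ attempts all fail with probability $e^{-y_t}$. Attempt $t+1\le T$ therefore has expected energy at most $e^z\min\{1,r_t\}$, and these bounds sum to at most $(\ell+1)e^z$. The remaining attempts cost $e^{-y_T}\eta(u_M)\le e^z$.

If $r_i<\kappa$ and $y\in[y_i,y_{i+1}]$, then $(y-\kappa)^+\le y_i$. Thus, for $t\le T$,
$$\kappa t-y_t\le\sum_{i<t:\,r_i<\kappa}g_M(z+y_i)\,r_i\le\int_0^\infty g_M\big(z+(y-\kappa)^+\big)dy=B.$$
Taking $t=T-1$ gives $T\le1+(\ell+B)/\kappa$. Each of the first $T$ attempts contributes at most $Ce^{\kappa t_0+B}$ to $D$. The later attempts contribute at most $Ce^{\kappa t_0+B}/\zeta$ in total, and the silent slots at most $Ce^{\kappa t_0}$. ∎

## Appendix C. Proof of Lemma 4

For $k=0$ we have $\Sigma=1=1/N(0)$, so both parts hold with $\hat g_0=0$. Let $k\ge1$, and let $\xi$ be uniform on $[0,1)$.

*Part 1.* Take
$$x_j=1-\frac{N(k-j+\xi)}{N(k)},\qquad j=1,\dots,k+1.$$
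Then $x_{k+1}=1$ and, almost surely, $x_{j+1}-x_j=N'(k-j+\xi)/N(k)$. By (1), $\mathbb Ex_1=1/N(k)$. Hence
$$\mathbb E\Sigma(g,x)=\frac1{N(k)}+\int_0^kg\Big(1-\frac{N(t)}{N(k)}\Big)\frac{N'(t)}{N(k)}\,dt=\frac1{N(k)}+\int_0^{1-1/N(k)}g.$$
Some value of $\xi$ does at least as well as the mean.

*Part 2.* Let $V_1$ and $k-V_2$ be independent, each with distribution function $N(t)/N(k)$ on $[0,k]$. Write $V_2=\psi(\xi)$ with $\psi:[0,1]\to[0,k]$ nondecreasing and $\xi$ independent of $V_1$. Define $\hat g_k(x)=\mathbb P(V_1>\psi(x))$, so that $\int_0^1\hat g_k=\mathbb P(V_1>V_2)$.

For any $x$, $\Sigma(\hat g_k,x)$ is the probability that no $j\le k$ has both $x_j\le\xi$ and $V_1\le\psi(x_j)$. This is at least the probability that no $j\le k$ has $V_1\le\psi(x_j)\le V_2$. Put $\Delta=V_2-V_1$ and $\sigma(t)=\mathbb P(V_1\le t\le V_2,\ \Delta<1)$. The union bound gives
$$\Sigma(\hat g_k,x)-\int_0^1\hat g_k\ge\mathbb P(0\le\Delta<1)-\sum_{j=1}^k\sigma(\psi(x_j)). \tag{6}$$

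We claim that $\sigma$ is constant on $[0,k]$. We have
$$\sigma(t)=\mathbb P(V_1\le t,\ 0\le\Delta<1)-\mathbb P(V_2<t,\ 0\le\Delta<1).$$
The only atom of $V_1$ is at $0$, and the only atom of $V_2$ is at $k$. So $\sigma$ is absolutely continuous on $[0,k]$, and almost everywhere
$$N(k)^2\sigma'(t)=N'(t)\big[N(k-t)-N(k-t-1)\big]-N'(k-t)\big[N(t)-N(t-1)\big]=0.$$

The sum in (6) therefore equals $\int_0^k\sigma=\mathbb E[\Delta;\,0\le\Delta<1]$. By (1), the right side of (6) is
$$\int_0^1\mathbb P(0\le\Delta<w)\,dw=\frac1{N(k)}\,\mathbb E\Big[N(k-V_1)-\int_0^1N(k-V_1-w)\,dw\Big]=\frac1{N(k)}.\qquad∎$$

## Appendix D. Proof of Theorem 1

Write $\alpha=\alpha_m$. For $m\ge2$, $(1-\alpha)/N(m-2)=\alpha$. In this appendix, constants may also depend on $m,\varepsilon,\theta,K$, but not on $\ell$ or on the link.

### A. Upper bound

Proposition 1 covers $m=1$. Let $m\ge2$, fix $\varepsilon\in(0,1/2)$, and put $\theta=\alpha+\varepsilon<1$. Let $\ell=\ln\Gamma\ge\max\{1,2\kappa/(\theta\varepsilon)\}$.

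Take any cycle strategy on $\mathbb U$, with parameters $P,D,L,H$. By Lemma 1, it suffices to find a menu with $|M|\le m$ and
$$J(M)\le C\ell e^{\theta\ell}(P+D)/L. \tag{7}$$

*Case 1: $D\le1/(40a^2)$.* Let $u$ be the largest element of $\mathbb U\cup\{0\}$ with $\lambda(u)\le4P$. Then $\mathbb P(U_1>u)\le1/4$, while $\mathbb P(|Z_1|\ge1)>0.3$. Hence $D\ge p(u)/20$, and so $a^2p(u)\le1/2$.

Using $u$ in every slot gives energy at most $8P$ and distortion at most $Cp(u)\le CD$. Lemma 2 gives $L\le C$, so (7) holds with $M=\{u\}$.

*Case 2: $D>1/(40a^2)$.* Put $z=\ln(4a^2P)$ and $g(x)=g_{\mathbb U}(z+\ell x)$. Some level $u$ has $\eta(u)\le P$, and $\eta(u_{\max})\le\Gamma\eta(u)$. Therefore $g$ is finite on $[0,1]$, $\ln\eta(u_{\max})\le z+\ell$, and $I:=I_{\mathbb U}(z)=\ell\int_0^1g$.

Apply Part 1 of Lemma 4 with $k=m-2$ to $g/g(\theta)$ on $[\theta,1]$. (If $g(\theta)=0$, any points will do.) We obtain $\theta=x_1\le\dots\le x_m=1$ with
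$$\sum_{j<m}g(x_j)(x_{j+1}-x_j)\le\int_\theta^1g+\alpha g(\theta)\le\int_\varepsilon^1g\le(1-\varepsilon)\int_0^1g.$$
The last two steps use the monotonicity of $g$.

Let $M$ consist of $u_{\max}$ and, for each $j<m$, a level attaining $r_{\mathbb U}(z+\ell x_j)$. This menu has the same $\zeta$ as $\mathbb U$. At $z'=z+\theta\ell$ we have $I_M(z')\le(1-\varepsilon)I$ and $g_M(z')=g(\theta)\le I/(\theta\ell)$. By Lemma 2,
$$B=I_M(z')+\kappa g_M(z')\le(1-\varepsilon/2)I\le(1-\varepsilon/2)H+C.$$

Apply Lemma 3 at $z'$ with $t_0=\lfloor\varepsilon H/(4\kappa)\rfloor$. Using Lemma 2 again, the new cycle strategy satisfies
$$L'\ge c(1+H)\ge cL,\qquad P'\le C\ell e^{\theta\ell}P,$$
$$D'\le C\zeta^{-1}(\ell+H)e^{(1-\varepsilon/4)H}\le C\ell e^H/\zeta=C\ell(1/\zeta+D)\le C\ell D.$$
This proves (7). Since $\varepsilon$ is arbitrary, the upper limit in Theorem 1 is at most $\alpha$.

### B. Lower bound

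For $m=1$, let $g\equiv1$. For $m\ge2$, let $g=1$ on $[0,\alpha)$ and $g(x)=\hat g_{m-2}\big(\frac{x-\alpha}{1-\alpha}\big)$ on $[\alpha,1]$.

Fix $\theta\in(0,\alpha)$ and $K>\theta/(\alpha-\theta)$. For a large integer $\ell$, put $\mu=\exp(K\ell\int_0^1g)$. Define levels $u_0<\dots<u_\ell$ by
$$r(u_i)=\frac{\kappa}{1+Kg(i/\ell)}\quad(i<\ell),\qquad r(u_\ell)=2\kappa,\qquad\lambda(u_i)=\mu e^iq(u_i).$$
Then $p$ is nonincreasing, $\lambda$ is increasing, $\eta(u_i)=\mu e^i$, and the dynamic range is at most $Ce^\ell$. Also $I_{\mathbb U}(\ln\mu)=K\sum_{i<\ell}g(i/\ell)\le\ln\mu+K$. Lemma 3 with $z=\ln\mu$ and $t_0=0$ gives
$$J^*\le C\ell\mu. \tag{8}$$

Let $|M|\le m$ and $J(M)<\infty$. By Lemma 1, $u_\ell\in M$. Suppose that some cycle strategy on $M$ has $P+D\le\mu e^{\theta\ell}$. Put $\theta'=\theta+\ln(4a^2)/\ell$, which is below $\alpha$ for large $\ell$. Lemma 2 gives
$$I_M(\ln\mu+\theta'\ell)\le\ln\mu+\theta\ell+C. \tag{9}$$
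The left side is finite only if $M$ contains some $u_i$ with $i\le\theta'\ell$. This is impossible for $m=1$.

For $m\ge2$, it follows that at most $m-2$ of the points $\{i/\ell:u_i\in M\}$ lie in $[\alpha,1)$. For $x\in[\theta',1)$, $g_M(\ln\mu+\ell x)$ equals $Kg$ evaluated at the largest such point not exceeding $x$. Part 2 of Lemma 4 yields
$$\frac{I_M(\ln\mu+\theta'\ell)}{K\ell}\ge(\alpha-\theta')+\int_\alpha^1g+\frac{1-\alpha}{N(m-2)}=\alpha-\theta'+\int_0^1g.$$
With (9), this gives $K(\alpha-\theta')\ell\le\theta\ell+C$, which fails for large $\ell$.

Hence every cycle strategy on $M$ has $P+D>\mu e^{\theta\ell}$. Lemma 2 gives $L\le C(1+\ln(1+P+D))$, and $y/(1+\ln(1+y))$ is increasing. So $J(M)\ge c\mu e^{\theta\ell}/\ell$, and (8) gives $J(M)/J^*\ge ce^{\theta\ell}/\ell^2$. Take $\ell=\ln\Gamma-O(1)$, let $\Gamma\to\infty$, and then let $\theta\uparrow\alpha$. ∎

## Appendix E. Proof of Lemma 5

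We use the classical fact that $(a\sqrt x+W)^2$ has the law of $\chi^2_{1+2K}$, where $K$ is Poisson with mean $a^2x/2$. If $\phi$ is concave, nondecreasing and nonnegative, then $c_k=\mathbb E\phi(\chi^2_{1+2k})$ has nonnegative, nonincreasing increments. The derivative of $\mathbb Ec_K$ in the Poisson mean is $\mathbb E[c_{K+1}-c_K]$. Hence $x\mapsto\mathbb E\phi((a\sqrt x+W)^2)$ is concave and nondecreasing.

For $\beta<1$, run value iteration from $V_0=0$:
$$H_i(x,s)=x+\beta\,\mathbb EV_i((a\sqrt x+W)^2,s),$$
$$V_{i+1}(x,s)=\min_u\Big\{\lambda(u)+\sum_{s'}Q_{ss'}\big[p(s',u)H_i(x,s')+q(s',u)H_i(0,s')\big]\Big\}.$$
All iterates are concave and nondecreasing, and are bounded by the finite discounted cost of never transmitting. Costs are nonnegative and the action set is finite, so $V_i$ increases to the optimal value $V$, and minimizers of the limiting equation are optimal [13, Section 4.2].

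With $H=\lim H_i$, the functions $F=V-V(0,\cdot)$ and $G=H-H(0,\cdot)$ satisfy (2)–(3). For $u<u'$, the saving $\sum_{s'}Q_{ss'}[p(s',u)-p(s',u')]G(x,s')$ is nondecreasing in $x$. Hence $f$ is nondecreasing.

If $|a|<1$, induction with the Poisson representation shows that all iterates have slope at most $1/(1-a^2)$. A locally uniform subsequential limit as $\beta\uparrow1$ then solves (2)–(3) with $\beta=1$.

Put $\bar J=\sum_s\pi_s\mathbb EF(W^2,s)$. Since $Q$ is irreducible, some $b$ solves
$$\bar J+b(s)=\sum_{s'}Q_{ss'}[\mathbb EF(W^2,s')+b(s')].$$
Let $h_t=F(E_t^2,S_{t-1})+b(S_{t-1})$. By (2)–(3), every strategy satisfies
$$\mathbb E[\lambda(U_t)+(E_t^+)^2+h_{t+1}-h_t]=\bar J+\mathbb EA(E_t^2,S_{t-1},U_t).$$
Since $\mathbb EE_t^2\le1/(1-a^2)$, $\mathbb E|h_t|$ is bounded. Averaging over $t$, and noting that $A=0$ under $f$, proves Part 2. ∎

## Appendix F. Proof of Theorem 2

Necessity follows from Theorem 1 and Part 1 of Theorem 3. For sufficiency, let $|a|\le1$. We construct a strategy that ignores the source and uses one nonzero level per state.

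### A. The construction

Fix $\beta<1$ and run the optimal strategy $f$ of Lemma 5. Write $\langle\cdot\rangle=(1-\beta)\sum_t\beta^t\mathbb E[\cdot]$. Inside the brackets, abbreviate
$$S=S_{t-1},\quad S'=S_t,\quad E=E_t,\quad U=U_t,\quad R=R_t,\quad W=W_{t-1},\quad Y=(aE^+_{t-1})^2.$$
All moments below are finite because $|a|\le1$. Put $P=\langle\lambda(U)\rangle$ and $D=\langle(1-R)E^2\rangle$, so that $\langle Y\rangle\le D$. Let $P_s$ be the conditional mean of $\lambda(U)$ given $S=s$ under $\langle\cdot\rangle$.

For $u\in\mathbb U$, let $\theta_s(u)=\min\{1,48P_s/\lambda(u)\}$. Let $h\ge0$ be the fixed point of the contraction
$$h(s)=\min_{u\in\mathbb U}\sum_{s'}Q_{ss'}\big(1-\theta_s(u)q(s',u)\big)w(s'),\qquad w=1+\beta a^2h. \tag{10}$$
Let $u_s$ be a minimizer. After state $s$, the new strategy uses $u_s$ with probability $\theta_s(u_s)$ and is otherwise silent. Its average transmission cost is at most $48P$.

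Let $\omega_k$ be its stationary probability of $k+1$ consecutive slots without reception. Its average distortion is $\sum_{k\ge0}a^{2k}\omega_k$, while
$$\bar h:=\sum_s\pi_sh(s)=\sum_{k\ge0}(\beta a^2)^k\omega_k.$$

We show below that $\bar h\le1000D$. This suffices, for the following reason. Upper Abel limits do not exceed upper Cesàro limits, so $\limsup_{\beta\uparrow1}(P+D)\le J^*$. Along a subsequence the levels $u_s$ are fixed and the probabilities converge. By Fatou's lemma, the limiting strategy costs at most $1000J^*$.

### B. Two second-moment bounds

First we show that
$$\langle R\,h(S')^2\rangle\le4\bar h. \tag{11}$$
Let $k_{ss'}$ be the conditional mean of $q(s',U)$ given $S=s$, and let $\delta_s=\sum_{s'}Q_{ss'}w(s')-h(s)\ge0$. If $P_s>0$, then (10) gives, for every $u$,
$$\sum_{s'}Q_{ss'}q(s',u)w(s')\le\delta_s\Big(1+\frac{\lambda(u)}{48P_s}\Big).$$
Averaging over $U$ gives $\sum_{s'}Q_{ss'}k_{ss'}w(s')\le2\delta_s$. This also holds if $P_s=0$, since then $k_{ss'}=0$. Therefore
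$$h(s)-1\le\sum_{s'}Q_{ss'}(1-k_{ss'}/2)h(s').$$
By Jensen's inequality,
$$h(s)^2-2h(s)\le\big((h(s)-1)^+\big)^2\le\sum_{s'}Q_{ss'}(1-k_{ss'}/2)h(s')^2.$$
Averaging over $\pi$ proves (11).

Second, we show that
$$\langle RY^2\rangle\le14D. \tag{12}$$
A shift of the time index gives $\langle Y^2\rangle\le\langle(1-R)E^4\rangle$. Hence $\langle RY^2\rangle\le\langle\bar p\,(E^4-Y^2)\rangle$, where $\bar p=\sum_{s'}Q_{Ss'}p(s',f(E^2,S))$ is nonincreasing in $E^2$.

Condition on $(Y,S)$. The means of $E^2$ and $E^4$ are then $Y+1$ and $Y^2+6Y+3$. If $Y>1$, Chebyshev's association inequality gives $\mathbb E[\bar p\,(E^4-Y^2)]\le6Y+3\le9Y$. If $Y\le1$, the same inequality under the law weighted by $E^2$ gives
$$\mathbb E[\bar pE^4]\le\mathbb E[\bar pE^2]\,\frac{Y^2+6Y+3}{Y+1}\le5\,\mathbb E[\bar pE^2].$$
Since $\langle\bar pE^2\rangle=D$ and $\langle Y\rangle\le D$, (12) follows.

### C. The bound on $\bar h$

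We have $\langle E^2h(S)\rangle=\bar h+\beta a^2\langle(1-R)E^2h(S')\rangle$. Equivalently,
$$\bar h=D+\langle E^2\Delta\rangle,\qquad\Delta=h(S)-\sum_{s'}Q_{Ss'}p(s',U)w(s').$$
By (10), $\Delta\le0$ outside the event $\mathcal E=\{\lambda(U)>48P_S\}$. This event has conditional probability at most $1/48$ given $S$. Moreover, $\Delta\le h(S)$ and $\Delta\le\sum_{s'}Q_{Ss'}q(s',U)(1+h(s'))$.

Now use $E^2\le2W^2+2Y$, the Cauchy–Schwarz inequality, (11) and (12):
$$\langle E^2\Delta\rangle\le2\langle W^2\mathbb 1_{\mathcal E}h(S)\rangle+2\langle YR(1+h(S'))\rangle\le2\sqrt{3/48}\;\bar h+2D+2\sqrt{56D\bar h}.$$
Thus $\bar h\le6D+30\sqrt{D\bar h}$, which implies $\bar h\le1000D$. ∎

## Appendix G. Proof of Theorem 3

### A. A family of links

Fix $\gamma>1$, states $j=0,\dots,n-1$, and a finite set $\mathbb U\subset[1,\infty)$. Let $\pi_j\propto\gamma^{-j}$. For small $\varepsilon>0$ and $u\in\mathbb U$, put
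$$Q_{jj'}=(1-\varepsilon)\mathbb 1\{j=j'\}+\varepsilon\pi_{j'},\qquad p(j,u)=\varepsilon\gamma^{2j}/u,\qquad\lambda(u)=\varepsilon u.$$
The empty menu costs at least $1$. For every nonempty menu and every $a$, we claim that
$$\lim_{\varepsilon\to0}\frac{J(M)}{\varepsilon\pi_0}=\sum_j\Phi_j(M),\qquad\Phi_j(M)=\mathbb E\min_{v\in\gamma^{-j}M}\Big(v+\frac{W^2}v\Big). \tag{13}$$

Given $E_t^2=x$ and $S_{t-1}=j$, the expected cost of slot $t$ is $x$ under silence. Under level $u$ it is $\varepsilon\big(u+(1+O(\varepsilon))\gamma^{2j}x/u\big)$. The minimum of these costs is nondecreasing in $x$, and $E_t^2$ stochastically dominates $W^2$ given the past. Fatou's lemma gives the lower bound in (13).

For the upper bound, always transmit at the level minimizing $u+\gamma^{2j}x/u$. Every drop probability is $O(\varepsilon)$, so $\mathbb EE_t^2$ is bounded and $\mathbb E[1+E_t^2;R_{t-1}=0]=O(\varepsilon)$. Slots that follow a drop thus contribute $O(\varepsilon^2)$. In all other slots, $E_t=W_{t-1}$. This proves (13).

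### B. Proof of Part 1

The upper bound is Proposition 1, and the lower bound is trivial for $\Gamma=1$. Otherwise use $m+1$ states, $\gamma=\Gamma^{1/m}$ and $\mathbb U=\{1,\gamma,\dots,\gamma^m\}$. Then $\Phi_j(\mathbb U)\le2$ for all $j$.

A menu of at most $m$ levels omits some $\gamma^j$. Every $v\in\gamma^{-j}M$ then has $v\ge\gamma$ or $v\le1/\gamma$, so $\Phi_j(M)\ge\gamma\,\mathbb E\min\{1,W^2\}\ge\gamma/2$. The claim follows from (13).

### C. Proof of Part 2

Take $\gamma=4$, and let $\mathbb U$ be a fine grid in $[1,4^n]$. As the mesh tends to zero, $\Phi_j(\mathbb U)\to\Phi_j^*:=\Phi_j([1,4^n])\le2$.

Let $k_j$ be the number of points of $4^{-j}M$ in $[1,2]$, so that $\sum_jk_j\le m$. For $w\in[1,2]$, the minimum defining $\Phi_j^*$ at $|W|=w$ equals $2w$, and
$$v+\frac{w^2}v-2w=\frac{(v-w)^2}v\ge\frac13\min\{1,|v-w|\}^2.$$
The $k_j$ points cut $[1,2]$ into at most $k_j+1$ intervals. The squared distance to the nearest endpoint of these intervals integrates to at least $1/(12(k_j+1)^2)$. The density of $|W|$ is bounded below on $[1,2]$, so $\Phi_j(M)-\Phi_j^*\ge c/(k_j+1)^2$ with $c$ absolute.

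By convexity, these differences sum to at least $cn^3/(m+n)^2\ge cn^3/(4m^2)$. Since $\sum_j\Phi_j^*\le2n$, the claim follows from (13).

### D. Proof of Part 3

Use Lemma 5 with $\beta=1$. Fix $s$ and write $\Lambda(x)=\lambda(f(x,s))$.

*Step 1: the cost of using the wrong level.* For $x\ge0$ and $y>0$,
$$A(x,s,f(y,s))\le\big(\Lambda(x)-\Lambda(y)\big)\frac{x-y}y. \tag{14}$$
To see this, let
$$\delta(\cdot)=\sum_{s'}Q_{ss'}\big|p(s',f(x,s))-p(s',f(y,s))\big|\,G(\cdot,s'),$$
which is concave with $\delta(0)=0$. Let $d=|\Lambda(x)-\Lambda(y)|$.

If $x>y$, then $A=\delta(x)-d$. Optimality at $y$ gives $\delta(y)\le d$, so $\delta(x)\le(x/y)d$. If $x<y$, then $A=d-\delta(x)$ and $\delta(x)\ge(x/y)\delta(y)\ge(x/y)d$. This proves (14).

Concavity of $F$ also gives
$$\Lambda(x)\le F(x,s)\le\max\{1,x\}F(1,s),\qquad F(1,s)\le2\,\mathbb EF(W^2,s). \tag{15}$$

*Step 2: a density bound.* Under every strategy, $|E^+_{t-1}|\le\sum_i|a|^i|W_{t-2-i}|$. The right side is independent of the channel and has bounded sixth moment. The normal density with mean $b$ and unit variance is at most $C(1+|b|)^6(1+|y|)^{-6}$ at $y$. So, given $S_{t-1}=s$, the density of $E_t$ is at most $C(1+|y|)^{-6}$.

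Write $E_t^2=(v/(1-v))^4$ with $v\in[0,1)$. The conditional density of $v$ is then at most $Cv(1-v)^9$.

*Step 3: the menu.* Let $k=\lfloor m/n\rfloor$, $h=1/(k+1)$ and $v_j=jh$. For $0\le j\le k$, let $x_j=(v_j/(1-v_j))^4$ and $\Lambda_j=\Lambda(x_j)$. After state $s$, use $f(x_j,s)$ if $v\in(v_{j-1},v_j]$ with $1\le j\le k$, and use $f(x_k,s)$ if $v>v_k$. This requires at most $nk\le m$ nonzero levels.

The $j$th cell has probability at most $Chv_j(1-v_j)^9$. On it, (14) gives
$$A\le(\Lambda_j-\Lambda_{j-1})\Big(1-\frac{x_{j-1}}{x_j}\Big)\le(\Lambda_j-\Lambda_{j-1})\frac{4h}{v_j(1-v_j)}.$$
By (15), $\Lambda_j\le F(1,s)(1-v_j)^{-4}$. Summation by parts bounds the total contribution of these cells by
$$Ch^2\sum_{j=1}^k\Lambda_j\big[(1-v_j)^8-(1-v_{j+1})^8\big]\le Ch^2F(1,s).$$

For $v>v_k$ we have $x_k\ge1$, so (14) and (15) give $A\le F(1,s)(1-v)^{-8}$. This range contributes at most $CF(1,s)\int_{1-h}^1(1-v)\,dv\le Ch^2F(1,s)$.

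Averaging over $s$ and using (15) and Part 2 of Lemma 5 gives $J(M)\le(1+Ch^2)J^*$. Since $h<n/m$, the proof is complete. ∎
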